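# A POLYLOGARITHMIC BOUND FOR NEWTON'S METHOD FROM ARBITRARY STARTING POINTS, FOR HAMMERSTEIN EQUATIONS WITH A MAXIMUM PRINCIPLE AND ODD POWER-LIKE ABSORPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton method for Hammerstein equations $x+Gh(x)=u$ in spaces of continuous functions. The linear operator $G$ satisfies a maximum principle, and $h$ is odd, increasing and of superlinear power type, such as $|x|^{p-1}x$ with $p>1$. For every starting point we construct a majorizing sequence whose increments are halved every $C(\log\kappa)^\gamma$ steps. Here $\kappa$ is an explicit condition number, and $C,\gamma$ depend only on the growth exponents of $h$. The number of steps is thus polylogarithmic in the size of the data and has no further dependence on the kernel, the dimension or the mesh. Oddness cannot be dropped, and $\gamma<1$ is impossible for cubic nonlinearities.

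*Keywords:* Newton's method, global convergence, majorizing sequence, maximum principle, Hammerstein integral equation.

*AMS classification:* 45G10, 47H30, 65H10, 65J15.

## §1. Introduction

We consider an equation $F(x)=0$ in a Banach space, and Newton's method

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n=0,1,2,\ldots \tag{1}$$

A scalar sequence $\{t_n\}$ *majorizes* $\{x_n\}$ if $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n$. Kantorovich [9] constructs a convergent majorizing sequence when $F''$ is bounded and the first step is short enough. Ezquerro, González and Hernández [5] do so under the weaker condition $\|F''(x)\|\le\omega(\|x\|)$, in order to treat integral equations such as

$$x(s)=u(s)+\int_0^1G(s,t)\Big(x(t)^{5/2}+\tfrac12x(t)^2\Big)\,dt, \tag{2}$$

where $G(s,t)$ is the Dirichlet Green function of $-d^2/ds^2$. Their condition describes $F$ on an unbounded domain, but the starting point must still be close to a solution. We ask when power growth allows an arbitrary starting point, and how many steps are then needed.

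With the sign in (2), $F'$ is singular at a positive constant function, so no result can hold for all starting points. We therefore take the opposite sign. Let $S$ be a compact metric space, let $C(S)$ carry the max-norm, and consider

$$F(x)=x-u+G\,h(\cdot,x)=0. \tag{3}$$

Here $u\in C(S)$, $G\ne0$ is a bounded linear operator on $C(S)$, and $h(s,\xi)$ and $h'=\partial h/\partial\xi$ are continuous on $S\times\mathbb R$. The model problem is $-\Delta x+\mu|x|^{p-1}x=f$, with $f$ of arbitrary sign.

The closest earlier results are the following.

- Conditions at an auxiliary point give convergence from a ball of starting points [6].
- For convex operators whose derivatives have positive inverses, the iterates are monotone after one step. This goes back to Baluev [1]; see [12, §13.3]. In a monotone setting of this kind, Etessami, Stewart and Yannakakis [4] obtain polynomial-time bounds for probabilistic polynomial systems started at zero. An odd superlinear $h$ is not convex, and our iterates need not be monotone.
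- For one real equation, Kahan [8] derives convergence from the absence of cycles of period two. Thorlund-Petersen [14] characterizes the increasing functions for which (1) converges for all starting points and right-hand sides.
- Damping enforces global convergence [2, 3]. The resulting contraction factors depend on bounds for the derivatives on a level set, and for (3) they give step counts that grow like a power of the data.

In this paper we assume that $G$ satisfies a maximum principle and that $h$ is odd, increasing and of superlinear power type. Our main result, Theorem 8, shows that the unmodified method (1), in exact arithmetic, then needs a number of steps bounded by a power of the *logarithm* of the data. We know of no earlier bound of this kind for arbitrary starting points and sign-changing solutions.

The difficulty is that $h'(0)=0$. Wherever an iterate is close to zero, the next one may overshoot by a large amount. We therefore measure the diameter of the tail $\{x_n,x_{n+1},\ldots\}$ instead of the error. If this diameter stalls, then at some point of $S$ the iterates make a jump of almost the full diameter. We show that such jumps at one point force more of them at another point, until they no longer fit into the available steps.

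Section 2 proves global convergence with a slow rate, Section 3 constructs the majorizing sequence, and Section 4 contains applications and lower bounds. Throughout the paper we write $\xi^\pm=\max\{\pm\xi,0\}$ and $\beta=\|G\|$, and we usually omit the variable $s$.

## §2. Global convergence

In this section we suppose:

**(C₁)** If $f\in C(S)$ and $\max Gf>0$, then this maximum is attained at some point $s$ with $f(s)\ge0$.

**(C₂)** $0\le h(\zeta)-h(\xi)\le\big(h'(\xi)+h'(\zeta)\big)(\zeta-\xi)$ for all $s\in S$ and $\xi\le\zeta$.

Condition (C₂) is the scalar condition that excludes cycles of period two, as in [8, 14]. Condition (C₁) is the weak principle of the positive maximum of potential theory [11]. Applied to $-f-\varepsilon$, it shows that $f\ge0$ implies $Gf\ge0$. It holds in the following cases.

- $G$ is the Green operator in (2), since $f=-(Gf)''\ge0$ at an interior maximum.
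- $S$ is finite and $G^{-1}$ is a matrix with non-positive off-diagonal entries and non-negative row sums.
- $G$ solves the Dirichlet problem for a uniformly elliptic operator $-\operatorname{div}(a\nabla\,\cdot)$ with bounded coefficients on a bounded Lipschitz domain. Here $v=Gf$ is continuous [7, Ch. 8]. If $f<0$ at every point of positive maximum, testing the equation with $(v-\max v+\varepsilon)^+$ for small $\varepsilon$ gives a contradiction.

Let $T(\xi,\zeta)=h(\xi)+h'(\xi)(\zeta-\xi)$. Newton's method for (3) reads

$$x_n=u-G\lambda_n,\qquad \lambda_n=T(x_{n-1},x_n),\qquad n\ge1. \tag{4}$$

We define

$$\varrho=\|x_0-u\|,\qquad \eta=2\varrho+\beta\big(\|h(u)\|+\varrho\|h'(u)\|\big),$$

$$\Lambda=\max\{h'(s,\xi):\ s\in S,\ |\xi|\le\|u\|+\eta\},\qquad \kappa=3+\beta\Lambda, \tag{5}$$

and $D_n=\sup_{j,k\ge n}\|x_j-x_k\|$. Two lemmas are needed.

**Lemma 1.** *Suppose (C₁). Let $\Phi=\max_a(Gf_a-c_a)$ for finitely many $f_a\in C(S)$ and constants $c_a\ge0$, and let $0<\delta<\max\Phi$. Then there are $s$ and $a$ such that*

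$$Gf_a(s)-c_a=\Phi(s)\ge\max\Phi-\delta,\qquad f_a(s)\ge\delta/\beta.$$

*Proof.* Maximize $G(f_a-\delta/\beta)(s)-c_a$ over $a$ and $s$. Since $0\le G1\le\beta$, the maximum is at least $\max\Phi-\delta>0$. Fix a maximizing $a$, and choose $s$ by applying (C₁) to $f_a-\delta/\beta$. □

**Lemma 2.** *Suppose (C₁) and (C₂).*

*a) If $0\le g\in C(S)$, the operator $z\mapsto z+G(gz)$ has an inverse of norm at most $2$.*

*b) If $\xi,\zeta\in[m,M]$, then $T(\zeta,m)\le T(\xi,M)$.*

*Proof.* a) Let $z+G(gz)=y$ and $v=z-y=G(-gz)$. If $0<\delta<\max v$, Lemma 1 gives a point with $v(s)\ge\max v-\delta$ and $z(s)<0$, so that $v(s)\le\|y\|$. Hence $v\le\|y\|$, and likewise $-v\le\|y\|$. Thus $\|z\|\le2\|y\|$. The same holds with $tg$ in place of $g$ for $0\le t\le1$, and the method of continuity gives invertibility.

b) If $\zeta\le\xi$, then $T(\zeta,m)\le h(\zeta)\le h(\xi)\le T(\xi,M)$. If $\xi<\zeta$, then $T(\zeta,m)\le T(\zeta,\xi)\le T(\xi,\zeta)\le T(\xi,M)$, where the middle inequality is (C₂). □

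**Theorem 3.** *Suppose (C₁) and (C₂). For all $u,x_0\in C(S)$, Newton's method is well-defined and converges to the unique solution $x^*$ of (3). Moreover, $\|x_n-u\|\le\eta$, $D_0\le\eta$, and*

$$\|x_n-x^*\|\le D_n\le2\Big(1-\frac1{2\kappa}\Big)^n\eta. \tag{6}$$

*Proof.* By Lemma 2 a), $F'(x)$ is always invertible. The same lemma, with $g$ a divided difference of $h$, gives uniqueness.

To bound the iterates, fix $n\ge 1$ and put

$$M=\max\{u+\varrho,x_1,\ldots,x_n\},\qquad m=\min\{u-\varrho,x_1,\ldots,x_n\}.$$

Both $u$ and $x_0$ lie between $m$ and $M$. We have $M-m-2\varrho=\Phi^+$, where $\Phi$ is the maximum, over $1\le j,k\le n$, of

$$G(\lambda_k-\lambda_j)-2\varrho,\qquad G(-\lambda_j)-\varrho,\qquad G\lambda_k-\varrho.$$

Let $B=\|h(u)\|+\varrho\|h'(u)\|$, and apply Lemma 2 b) at a point where $\Phi>0$.

- If the first expression attains $\Phi$, then $x_j=M$ and $x_k=m$, so $\lambda_k-\lambda_j\le0$.
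- If the second does, then $x_j=M$ and $m=u-\varrho$, so $-\lambda_j\le-T(u,m)\le B$.
- If the third does, then $x_k=m$ and $M=u+\varrho$, so $\lambda_k\le T(u,M)\le B$.

Lemma 1 now gives $\max\Phi\le\beta B$, that is, $M-m\le\eta$.

To prove (6), let $\phi=\beta+G1$, so that $\beta\le\phi\le2\beta$, and put $d_n=\sup_{j,k\ge n}\|(x_j-x_k)/\phi\|$. Take $j,k>n$ with $d=\max\,(x_j-x_k)/\phi>0$. The function $G(\lambda_k-\lambda_j-d)$ has maximum $d\beta$. By (C₁), there is a point at which $x_j-x_k=d\phi$ and $\lambda_k-\lambda_j\ge d$.

Let now $M$ and $m$ be the supremum and infimum of $\{x_t\}_{t\ge n}$ at that point. By Lemma 2 b),

$$d\le\lambda_k-\lambda_j\le\Lambda(M-x_j)+\Lambda(x_k-m)\le2\beta\Lambda(d_n-d).$$

Hence $d_{n+1}\le(1-\frac1{2\kappa})d_n$, which gives the bound for $D_n$. So $\{x_n\}$ converges, and its limit solves (3) by (4). □

For non-decreasing $h=h(\xi)$, condition (C₂) is also necessary for convergence with every $G$ satisfying (C₁). Indeed, suppose it fails at $\xi<\zeta$. Let $S$ be a point, $G=(\zeta-\xi)/(T(\zeta,\xi)-T(\xi,\zeta))$ and $u=\zeta+G\,T(\xi,\zeta)$. Then $\{\xi,\zeta\}$ is a cycle of (4).

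## §3. Construction of the majorizing sequence

Bound (6) is halved only after about $\kappa$ steps. To replace $\kappa$ by a power of $\log\kappa$, we suppose (C₁) and

**(C₃)** $h(s,\cdot)$ is odd and non-decreasing, and there are $1<p\le q$ such that

$$t^{p-1}h'(s,\xi)\le h'(s,t\xi)\le t^{q-1}h'(s,\xi),\qquad s\in S,\quad \xi\ge0,\quad t\ge1.$$

This is the usual growth condition of Lieberman [10]. It holds for $h=\sum_ia_i(s)|\xi|^{p_i-1}\xi$, with finitely many continuous $a_i\ge0$ and $p\le p_i\le q$. It implies (C₂), because $h'$ is a non-decreasing function of $|\xi|$. By integration,

$$p\,h(\xi)\le\xi h'(\xi)\le q\,h(\xi),\qquad t^ph(\xi)\le h(t\xi)\le t^qh(\xi)\qquad(\xi\ge0,\ t\ge1). \tag{7}$$

In particular, $h(\xi+\zeta)\le2^q(h(\xi)+h(\zeta))$ for $\xi,\zeta\ge0$.

In this section $C$ denotes constants that depend only on $p$ and $q$ and may change from line to line. We put $\alpha=1/(4q)$ and $c_0=(p-1)/2$. The first two lemmas concern a fixed point $s\in S$.

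**Lemma 4.** *There is $C_0=C_0(p,q)$ such that, for all real $\xi$ and $\zeta$:*

*a) $T(\xi,\zeta)=h'(\xi)(\zeta-\theta\xi)$ for some $\theta\in[1-\frac1p,1-\frac1q]$. In particular, $T(\xi,\zeta)\ge0$ if $\xi\ge0$ and $\xi-\zeta\le\xi/q$.*

*b) $T(\xi,\zeta)\ge c_0h(\xi^-)-C_0h(\max\{\xi^+,\zeta^-\})$.*

*c) If $r\ge0$, $\zeta\ge-r$ and $\xi-\zeta\le\alpha(\zeta+r)$, then $T(\xi,\zeta)\ge-C_0h(r)$.*

*Proof.* Item a) follows from (7) and oddness.

For b), let $r=\max\{\xi^+,\zeta^-\}$ and $B=2p/(p-1)$. If $\xi\le-Br$, then $\zeta-\theta\xi\ge|\xi|/B$, so $T\ge c_0h(|\xi|)$ by (7). Otherwise $|\xi|\le Br$ and $T\ge-(1+B)r\,h'(Br)$. In that case both $r\,h'(Br)$ and $h(\xi^-)$ are at most $Ch(r)$.

For c), use b) if $\xi\le r$. If $\xi>r$, then either $\xi\le\zeta$ or $\xi-\zeta\le2\alpha\xi$, and a) gives $T\ge0$. □

The next lemma is the central estimate. It selects two *different* indices at which a sequence is large, in such a way that the corresponding tangent values have an almost non-negative weighted sum. The penalties $\pi,\pi'$ will keep the selection from reaching too far into the past.

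**Lemma 5.** *There is $\nu=\nu(p,q)\in(0,1)$ with the following property. Let $\xi_t$, $k'\le t<k$, be real numbers, and let $\lambda_t=T(\xi_{t-1},\xi_t)$. Let $\pi_t,\pi'_t\ge0$ satisfy $\pi_{t-1}\le(1+\alpha)\pi_t$ and $\pi'_{t-1}\le(1+\alpha)\pi'_t$. Suppose that $(i,j)$ maximizes*

$$\nu(\xi_i-\pi'_i)+(\xi_j-\pi_j),\qquad k'\le i<j<k,$$

*and that $i>k'$. If $r\ge\max\{|\xi_{k-1}|+\pi_{k-1},\ \pi'_{j-1}\}$, then*

$$\nu\lambda_i+\lambda_j\ge-Ch(r).$$

*Proof.* Since $p>1$, we can choose $\nu$ so small that

$$\nu\le\frac1{8q},\qquad 2^qC_0\nu\le c_0,\qquad c_0\nu(4q\nu)^{-p}\ge C_0. \tag{8}$$

Put $z=\xi_{j-1}$ and $r'=z^-+r$. Comparing $(i,j)$ with the pairs $(i,k-1)$, $(j-1,j)$ and $(i-1,j)$, we obtain

$$\xi_j-\pi_j\ge-r,\qquad \xi_i-\pi'_i\ge-r',\qquad \xi_{i-1}-\xi_i\le\alpha\pi'_i\le\alpha(\xi_i+r').$$

In particular $\xi_j\ge-r$. Lemma 4 c) and (8) give

$$\nu\lambda_i\ge-\nu C_0h(r')\ge-c_0h(z^-)-c_0h(r). \tag{9}$$

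Firstly, if $z\le r$, then $\lambda_j\ge c_0h(z^-)-C_0h(r)$ by Lemma 4 b), and we add this to (9).

Secondly, if $z>r$ and $z-\xi_j\le z/q$, then $\lambda_j\ge0$ and $z^-=0$, so (9) suffices.

Finally, let $z>r$ and $z-\xi_j>z/q$. Then $\pi_{j-1}-\pi_j\le\alpha(\xi_j+r)\le z/(2q)$, so that

$$(\xi_{j-1}-\pi_{j-1})-(\xi_j-\pi_j)>\frac z{2q}.$$

Hence $i=j-1$, since otherwise the pair $(i,j-1)$ would be better. Comparison with $(j-2,j-1)$ gives $\nu(z-\xi_{j-2}+\alpha r)\ge z/(2q)$, and so $-\xi_{j-2}\ge z/(4q\nu)$. By Lemma 4 b) and (7),

$$\lambda_i\ge c_0(4q\nu)^{-p}h(z),\qquad \lambda_j\ge-C_0h(z).$$

Thus $\nu\lambda_i+\lambda_j\ge0$ by (8). □

We return to the Newton sequence. Fix $n$ and suppose that $R=D_n>0$.

A finite non-empty set $Q$ of indices greater than $n$ is an **$\varepsilon$-train** if, for one point $s$ and one choice of sign,

$$\pm\big(x_{j-1}(s)-x_k(s)\big)\ge(1-\varepsilon)R\qquad\text{for all }j,k\in Q. \tag{10}$$

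Thus, at $s$, the iterates make an almost maximal jump in the same direction at every index of $Q$. Non-empty subsets of trains are trains. For $\varepsilon<1$, a train contains no two consecutive integers.

A **test** is a function of the form

$$\ell=\sum_{i\in I}w_ix_i-\sum_{k\in J}w'_kx_k-c.$$

Here $I$ and $J$ are finite sets of indices greater than $n$, $c\ge0$ is a constant, $\sum w_i=\sum w'_k=1$, and all weights are at least $w=\nu/8$.

**Lemma 6.** *There is $\varepsilon_1=\varepsilon_1(p,q)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_1$, and take a finite family of tests, one of which is at least $(1-\varepsilon)R$ somewhere. Then there are a point $s$ and a test, largest in the family at $s$, such that at this point*

$$\Delta:=\sum_Iw_i\lambda_i-\sum_Jw'_k\lambda_k\le-\frac{\varepsilon R}\beta,\qquad c\le2\varepsilon R, \tag{11}$$

$$x_i-x_k\ge(1-C\varepsilon)R\quad(i\in I,\ k\in J),\qquad |x_{t-1}|\le C\varepsilon R\quad(t\in I\cup J). \tag{12}$$

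*Moreover, one of the following holds:*

*a) $I$ is a $C\varepsilon$-train;*

*b) $J$ is a $C\varepsilon$-train, and $-\lambda_k\ge\frac R{2q}h'(x_{k-1})$ at $s$ for all $k\in J$.*

*Proof.* By (4), each test has the form $G(-\Delta)-c$. Lemma 1 with $\delta=\varepsilon R$ gives a point $s$ and a test, largest at $s$, with $\ell(s)\ge(1-2\varepsilon)R$ and $\Delta(s)\le-\varepsilon R/\beta$. From now on everything is evaluated at $s$. In the identity

$$R-\ell=c+\sum_{i,k}w_iw'_k\big(R-(x_i-x_k)\big)$$

all terms are non-negative. This proves (11), and also $x_i-x_k\ge R-e$, where $e=2\varepsilon R/w^2$. With $M=\sup_{t\ge n}x_t$ and $m=\inf_{t\ge n}x_t$, it follows that

$$R-e\le M-m\le R,\qquad x_i\ge M-e,\qquad x_k\le m+e.$$

If $M\ge0$, Lemma 4 a) gives

$$\lambda_i\ge h'(x_{i-1})(M/q-e),\qquad i\in I. \tag{13}$$

So all $\lambda_i\ge0$ if $M\ge qe$. Symmetrically, all $\lambda_k\le0$ if $m\le-qe$. Since $\Delta<0$, we have $m>-qe$ or $M<qe$.

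Suppose that $m>-qe$. We claim that $m\le e$. If not, then $\lambda_k\le h(m+e)$ for $k\in J$, because $h$ is convex on $[0,\infty)$. Let $i\in I$ and $\xi=x_{i-1}$. If $\xi\le m+e$, then $m+e\le2\xi$, and for small $\varepsilon_1$

$$\lambda_i-h(m+e)\ge h'(\xi)\big(M-e-\xi-2^{q-1}e\big)\ge0.$$

If $\xi>m+e$, convexity and (7) give $h(\xi)-h(m+e)\ge(\xi-m-e)h'(\xi)/q$, and therefore

$$\lambda_i-h(m+e)\ge h'(\xi)\big((M-m-e)/q-e\big)\ge0.$$

Hence $\Delta\ge0$, a contradiction, and the claim is proved.

Thus $|m|\le qe$ and $M\ge R-(q+1)e$. For small $\varepsilon_1$ we have $|x_{i-1}|\le2R$, and (13) gives

$$\lambda_i\ge\frac R{2q}h'(x_{i-1})\ge\frac1{4q}h(|x_{i-1}|). \tag{14}$$

On the other hand, Lemma 4 b) and oddness give $-\lambda_k\ge c_0h(x_{k-1}^+)-C_0h(2qe)$. Since $\Delta<0$,

$$\frac w{4q}\sum_Ih(|x_{i-1}|)+wc_0\sum_Jh(x_{k-1}^+)<C_0h(2qe).$$

By (7) and $m>-qe$, we get $|x_{t-1}|\le Ce$ for $t\in I\cup J$, which completes (12). As $x_i\ge R-(q+1)e$ for $i\in I$, alternative a) holds.

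If $M<qe$, change the signs of all the numbers $x_t(s)$ and interchange $I$ and $J$. This preserves $\Delta$. The same argument gives (12) and, by (14), alternative b). □

Next, we see that a train produces another one with almost twice as many jumps.

**Lemma 7.** *For every sufficiently large $A$, depending only on $p$ and $q$, the following holds. Let $L\ge2$ be an integer, let $\tau=(1+\alpha)^{-L}$, and let $A\kappa\tau\le\varepsilon\le1/A$. Let $Q=\{k_0<\cdots<k_l\}$ be an $\varepsilon$-train with $0\le l\le3$.*

*i) If $l\ge1$ and $k_0\ge n+2$, there is an $A\varepsilon$-train with $2l$ elements in the interval $(k_0,k_l)$.*

*ii) If $k_0>n+2L$, there is an $A\varepsilon$-train with $2l+2$ elements in the interval $(k_0-2L,k_l)$.*

*Proof.* The constants $C$ below do not depend on $A$. Replacing $(u,x_0)$ by $(-u,-x_0)$ changes the sign of all iterates, so we may assume that (10) holds with the sign $+$.

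Firstly, apply Lemma 6 to the single test with $I=Q-1$, $J=Q$, equal weights and $c=0$. At the resulting point $s_1$, (12) shows that $|x_{j-1}|$ and $|x_{j-2}|$ are at most $C\varepsilon R$ for $j\in Q$. Together with the first part of (12), this gives

$$\min\{x_{j-2}(s_1),x_{j-1}(s_1)\}-x_k(s_1)\ge(1-C\varepsilon)R,\qquad j,k\in Q. \tag{15}$$

Secondly, we define a family of tests. Let $\mathcal B=\{1,\ldots,l\}$ in case i). In case ii), let $\mathcal B=\{0,\ldots,l\}$ and $k_{-1}=k_0-2L$. Set $\pi_{b,t}=\pi'_{b,t}=0$ for $b\ge1$, and

$$\pi_{0,t}=R(1+\alpha)^{k_0-L-t},\qquad \pi'_{0,t}=R(1+\alpha)^{k_0-2L-t}.$$

For every choice of indices $k_{b-1}\le i_b<j_b<k_b$, $b\in\mathcal B$, take the test

$$\frac1{(1+\nu)|\mathcal B|}\sum_{b\in\mathcal B}\Big(\nu\big(x_{i_b}-\pi'_{b,i_b}\big)+\big(x_{j_b}-\pi_{b,j_b}\big)\Big)-\frac1{l+1}\sum_{k\in Q}x_k.$$

Its sets are $I=\{i_b,j_b: b\in\mathcal B\}$ and $J=Q$. For $(i_b,j_b)=(k_b-2,k_b-1)$ all penalties are at most $2\tau R\le\varepsilon R$. By (15), this test is at least $(1-\varepsilon')R$ at $s_1$, where $\varepsilon'=C\varepsilon\ge\varepsilon$.

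Apply Lemma 6 to this family with $\varepsilon'$. We work at the resulting point $s$, with the resulting indices. Since the test is largest at $s$, each pair $(i_b,j_b)$ maximizes its own summand.

Thirdly, we check the remaining hypotheses of Lemma 5. By (12), $I$ and $Q$ are disjoint, so $i_b>k_{b-1}$ for $b\ge1$. By (11), each selected penalty is at most $2\varepsilon'R/w<R$. In case ii) this gives $i_0>k_{-1}$ and $j_0>k_0-L$, and therefore $\pi'_{0,j_0-1}\le\tau R$. Thus Lemma 5 applies to every $b\in\mathcal B$, with $r=|x_{k_b-1}|+2\tau R$, and

$$\sum_Iw_i\lambda_i\ge-C\sum_{k\in Q}h(|x_{k-1}|)-Ch(2\tau R). \tag{16}$$

Finally, suppose that alternative b) of Lemma 6 holds. For $k\in Q$ we then have $-\lambda_k\ge0$ and, by (7) and (12),

$$h(|x_{k-1}|)\le C\varepsilon R\,h'(x_{k-1})\le C\varepsilon\,(-\lambda_k).$$

Also $h(2\tau R)\le2\tau R\Lambda$, since $2\tau R\le R\le\eta$. Hence (16) gives, for large $A$,

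$$\Delta\ge\Big(\frac14-C\varepsilon\Big)\sum_{k\in Q}(-\lambda_k)-C\tau R\Lambda\ge-C\tau R\Lambda.$$

With (11) this implies $\varepsilon\le C\kappa\tau$, which is false for large $A$. So alternative a) holds, and $I$ is the required train. □

We can now prove the main result.

**Theorem 8.** *Suppose (C₁) and (C₃). There are constants $C$ and $\gamma$, depending only on $p$ and $q$, with the following property. For all $u,x_0\in C(S)$, with $\eta$ and $\kappa$ as in (5), put $N=\lceil C(\log\kappa)^\gamma\rceil$. Then Newton's method for (3) satisfies*

$$\|x_n-x^*\|\le D_n\le2^{-\lfloor n/N\rfloor}\eta,\qquad n\ge0. \tag{17}$$

*In particular, the sequence $t_0=0$, $t_{n+1}=t_n+2^{-\lfloor n/N\rfloor}\eta$ majorizes $\{x_n\}$.*

*Proof.* Fix $A\ge2$ as in Lemma 7, larger than $1/\varepsilon_1$ and than the constant $C$ of Lemma 6. For an integer $L\ge2$, put

$$d=2\lceil\log_2(2L)\rceil+3,\qquad \varepsilon=A^{-d}.$$

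Then $1/\varepsilon\le A^7L^{2\log_2A}$. Since this is polynomial in $L$, we can choose $L=\lceil C\log\kappa\rceil$ so that $\kappa(1+\alpha)^{-L}\le\varepsilon$. Lemma 7 is then applicable with each of the parameters $A\varepsilon,A^2\varepsilon,\ldots,A^{d-1}\varepsilon$. We claim that

$$D_{n+5L}\le(1-\varepsilon)D_n,\qquad n\ge0. \tag{18}$$

Suppose that (18) fails for some $n$, and put $R=D_n$. Then some test $x_i-x_j$ with $i,j\ge n+5L$ exceeds $(1-\varepsilon)R$ somewhere. By Lemma 6, there is an $A\varepsilon$-train $\{k\}$ with $k\ge n+5L$.

Two applications of Lemma 7 ii) give first a train with two elements in $(k-2L,k)$, and then one with four elements in $(k-4L,k)$. Call the difference between the last and first elements of a train its *length*. Discarding one element, we have an $A^3\varepsilon$-train with three elements, all at least $n+2$, and of length less than $4L$.

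Given a train with three elements, Lemma 7 i) yields one with four elements, and then one with six, inside the same interval. Either the first three or the last three of these form a train of less than half the original length. This operation multiplies the parameter of the train by $A^2$.

By the choice of $d$, we may perform the operation $\lceil\log_2(2L)\rceil$ times. The result is a set of three distinct integers of length less than $2$, which is impossible. This proves (18).

Consequently, $D_n$ is at least halved in every $5L\lceil1/\varepsilon\rceil\le C(\log\kappa)^\gamma$ steps, where $\gamma=1+2\log_2A$. Since $D_n$ is non-increasing and $D_0\le\eta$ by Theorem 3, we obtain (17). □

A growth condition of the kind used in [5] adds the final quadratic phase.

**Corollary 9.** *Suppose (C₁) and (C₃), and that each $h'(s,\cdot)$ has Lipschitz constant at most $\omega(z)$ on $[-z,z]$. Let $K=1+\beta\,\omega(\|u\|+\eta)$ and $0<\epsilon\le1/2$. Then $\|x_n-x^*\|\le\epsilon$ whenever*

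$$n\ge N\lceil\log_2(2+2K\eta)\rceil+\lceil\log_2\log_2(1/\epsilon)\rceil.$$

*Proof.* Lemma 2 a) and Taylor's formula give $\|x_{n+1}-x^*\|\le K\|x_n-x^*\|^2$. By (17), $K\|x_n-x^*\|\le1/2$ after $N\lceil\log_2(2+2K\eta)\rceil$ steps. □

## §4. Application to particular equations

We first take equation (2) with the sign reversed, the nonlinearity extended as an odd function, and a parameter $\mu>0$:

$$x(s)=u(s)-\mu\int_0^1G(s,t)\Big(|x(t)|^{3/2}+\tfrac12|x(t)|\Big)x(t)\,dt.$$

Here $\beta=1/8$, $p=2$, $q=5/2$ and $\omega(z)=\mu(1+\frac{15}4\sqrt z)$. For $x_0=0$, the scalar function constructed as in [5] is $\frac\mu8(t^{5/2}+\frac12t^2)-t+\|u\|$. It has a positive zero only if $\mu\|u\|\le4$.

Corollary 9 needs no such restriction. Let $Z=3+\mu+\|u\|+\|x_0\|$. The numbers $\eta$, $\kappa$ and $K$ are bounded by a fixed power of $Z$. Hence

$$C(\log Z)^{\gamma+1}+\log_2\log_2(1/\epsilon) \tag{19}$$

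steps give accuracy $\epsilon$, for all $u$, $\mu$ and $x_0$.

The same bound holds for the Dirichlet problem $-\Delta x+\mu|x|^{p-1}x=f$ on the unit cube, with $p\ge2$, continuous $f$ and $u=Gf$. It also holds for the standard finite difference approximation of this problem. In both cases $\beta\le1/8$, by comparison with $s_1(1-s_1)/2$. So the constants in (19) depend only on $p$, and not on the dimension or the mesh.

A linear term of the unfavourable sign is also allowed, as in the Allen–Cahn equation. Replace $h(\xi)$ by $h(\xi)-\sigma\xi$, where $\sigma\ge0$ and $\sigma G$ has spectral radius less than $1$. Put

$$\phi=(\mathrm{Id}-\sigma G)^{-1}1\ge1,\qquad \widetilde Gf=\phi^{-1}(\mathrm{Id}-\sigma G)^{-1}Gf.$$

If $v=\phi\,\widetilde Gf$ and $t=\max v/\phi>0$, then $v-t\phi+t=G(f+\sigma(v-t\phi))$. This shows that $\widetilde G$ satisfies (C₁). By the affine invariance of (1), Theorem 8 applies to the unknown $x/\phi$, with the operator $\widetilde G$ and the nonlinearity $h(s,\phi(s)\xi)$.

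We finish with two lower bounds. The first shows that oddness cannot be dropped, even in favour of convexity. Its mechanism, a slowly receding contact set, is familiar from active set methods for obstacle problems; compare [13].

**Proposition 10.** *Let $G$ be the Dirichlet Green operator of $-d^2/ds^2$ on $[-1,1]$. Let $h(\xi)=\mu(\xi^+)^p$ with $p>1$ and $\mu\ge2$, let $u=-(3+s^2)/2$, and let $x_0=\mu^{-1/p}$. Then $\|x_n-x^*\|\ge3/2$ for all $n\le c_p\,\mu^{1/(2p)}/\log\mu$, where $c_p>0$ depends only on $p$.*

*Proof.* The solution is $x^*=u$. Put $\delta=\mu^{-1/p}$ and $a=h'(\delta/2)^{1/2}=(p2^{1-p}/\delta)^{1/2}$. By convexity, $z=\delta-x_{n+1}$ satisfies

$$-z''+h'(x_n)z=T(x_n,\delta)-h(\delta)\le0,\qquad z(\pm1)\le3.$$

So $z\le3$. If $x_n\ge\delta/2$ on $[-\sigma,\sigma]$, then on this interval

$$z(s)\le3\,\frac{\cosh(as)}{\cosh(a\sigma)}\le6e^{-a(\sigma-|s|)}.$$

Hence $x_{n+1}\ge\delta/2$ for $|s|\le\sigma-a^{-1}\log(12/\delta)$. By induction, $x_n(0)>0$ for $n\le a/\log(12/\delta)$, whereas $x^*(0)=-3/2$. □

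The second shows that $N$ must grow with $\kappa$. In it, $C$ denotes absolute constants.

**Proposition 11.** *For every large integer $d$ there are a system (3) with $d+1$ unknowns, satisfying (C₁) and (C₃) with $p=q=3$, and a starting point, such that $\eta,\kappa\le e^{Cd}$ and $\|x_n-x^*\|\ge5^{-d}$ for some $n\ge d^2/C$. Hence Theorem 8 is false for $p=q=3$ with any $\gamma<1$.*

*Proof.* Let $S=\{0,\ldots,d\}$, $(Gf)(s)=\sum_{t\le s}f(t)$ and $c=2^{-d}$. For numbers $\delta_s\ne0$ to be chosen, set

$$h(s,\xi)=\frac{\xi^3}{c\,\delta_s^2},\qquad x^*(s)=-\delta_s,\qquad u=x^*+Gh(x^*).$$

Write $e_n=x_n-x^*$, with $e_n(-1)=0$. For fixed $s$, the numbers $y_n=x_n(s)/\delta_s$ satisfy

$$y_n=\frac{2y_{n-1}^3-1-c+f_n}{3y_{n-1}^2+c},\qquad f_n=\frac{c\,e_n(s-1)}{\delta_s}. \tag{20}$$

Call $\{v_n\}_{n\ge1}$ a *pulse at $k$* if $v_k=1$, $|v_n|\le0.01$ for $n<k$, and $|v_n-(2/3)^{n-k}|\le0.01$ for $n>k$.

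Firstly, suppose that for some $t$

$$y_t=0,\qquad |y_n|\le c^{-2/3}\quad(n\le t),\qquad |f_n|\le0.1\quad(n>t). \tag{21}$$

Then $y_{t+1}+1=(f_{t+1}-1)/c$. For $n>t+1$, (20) gives inductively $y_n\le-1/2$ and $|y_n-\frac23y_{n-1}|\le2$. For large $d$, it follows that $e_n(s)$ is $\delta_s(f_{t+1}-1)/c$ times a pulse at $t+1$. At $s=0$ we take $\delta_0=c$ and $y_0=0$, so that $-e_n(0)$ is a pulse at $1$.

Secondly, suppose that $e_n(s-1)=av_n$, where $v$ is a pulse at $k$. Take $y_0=-1$ and $\delta_s=ca/g$, with $g\in[2,4]$ to be chosen, so that $f_n=gv_n$. Each $y_n$ is continuous in $g$. From (20) we obtain:

- $|y_n+1|\le0.1$ for $n<k$;
- $y_k<-0.1$ when $g=2$, and $y_k>0$ when $g=4$;
- the numerator of $y_{k+1}$ lies in $[0.3,2]$ when $-0.1\le y_k\le0$.

So there is an interval of values of $g$ on which $|y_k|\le0.1$ and the range of $y_{k+1}$ is exactly $[c^{-1/3},c^{-2/3}]$.

For such $g$, let $t$ be the first index after $k$ with $y_t\le0$. For $n>k+1$ we have $|y_n-\frac23y_{n-1}|\le2$ as long as $y_{n-1}\ge1$. For $n\ge k+11$ we have $|f_n|\le0.1$. In that range $y_n\le\frac23y_{n-1}$ if $y_{n-1}>0$, and $y_n<0$ if $0<y_{n-1}\le1/2$. Therefore

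$$t=k+\frac{\log y_{k+1}}{\log(3/2)}+O(1).$$

In particular, $t\ge k+d/C$, and $t$ is not constant on the interval of values of $g$. If $y_t$ were always negative, $t$ would be locally constant. So $y_t=0$ for some $g$, and (21) holds for this $g$. Thus $e_n(s)$ is $a'$ times a pulse at $t+1$, with $|a|/5\le|a'|\le|a|$.

Finally, after $d$ stages we have $|e_n(d)|\ge5^{-d}$ for some $n\ge d^2/C$. Since $c\,5^{-d}/4\le|\delta_s|\le c$, the numbers $\eta$ and $\kappa$ are at most $e^{Cd}$. Estimate (17) then forces $N\ge d/C$. □

The exponent $\gamma$ given by the proof of Theorem 8 is large, and we have not determined its best value.
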